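# Containment of Conjunctive Regular Path Queries under Injective and Trail Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of containment for conjunctive regular path queries (CRPQs) under the four semantics that forbid repeated nodes or repeated edges, either within each atom or across the whole query.

When the restriction covers the whole query, containment is coNEXP-complete, for nodes and for edges. It is PSPACE-complete if the right-hand query has logarithmically many connected components. This corrects the PSPACE bound that Figueira and Romero stated for all CRPQs under query-injective semantics, which cannot hold in that generality unless PSPACE = NEXP.

When the restriction applies to each atom, we strengthen their undecidability theorem and extend it to trails. Containment is undecidable over a fixed alphabet, with two atoms on the left and a *fixed* one-atom query with a finite language on the right. With one atom on the left it is decidable.

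## 1 Introduction

A graph database is a directed graph with labeled edges. A regular path query $x\xrightarrow{L}y$ asks for a path whose label lies in the regular language $L$, and a *conjunctive regular path query* (CRPQ) joins several such atoms. The *containment problem* asks whether, on every database, each answer to $Q_1$ is an answer to $Q_2$. If atoms may use arbitrary paths, this problem is EXPSPACE-complete [5, 7].

**Alternative semantics.** Practical languages often restrict paths. Cypher, for instance, forbids repeated edges [8]. Figueira and Romero [6] introduced two ways to forbid repeated nodes in a CRPQ. *Atom-injective* semantics does so within each atom, and *query-injective* semantics does so across the query. Their main theorems state that containment is in PSPACE under query-injective semantics [6, Theorem 5.1] and undecidable under atom-injective semantics [6, Theorem 5.2].

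They also proposed the two edge analogues, here called *atom-trail* and *query-trail* semantics, and conjectured that each has the complexity of its node version. Beaudou et al. [2, Table 1], who study a homomorphism-based sufficient condition for containment, record the two results of [6] and list both trail cases as open.

**Contribution.** We settle all four cases (Figure 1).

(1) *Query-injective and query-trail.* Containment is coNEXP-complete. Hence [6, Theorem 5.1] is false as stated unless PSPACE = NEXP. Its proof treats connected queries, and then handles a disconnected $Q_2$ by testing the components separately [6, end of Appendix C]. That test does not make the images of the components disjoint, and our lower bound comes from this disjointness. We prove the PSPACE bound, for both semantics, when $Q_2$ has logarithmically many components.

(2) *Atom-injective and atom-trail.* The reduction in [6] uses twelve atoms on the left and three on the right. Both queries and the alphabet depend on the instance. Ours uses two atoms on the left and one on the right, and both the alphabet and the right-hand query are fixed. These numbers of atoms are optimal.

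| Semantics | Previously | This paper |
|---|---|---|
| query-injective | stated to be PSPACE-complete [6] | coNEXP-complete (4.1); PSPACE-complete if $Q_2$ has $O(\log n)$ components (5.1) |
| query-trail | open | as for query-injective |
| atom-injective | undecidable [6] | undecidable for two-atom $Q_1$ and a fixed one-atom $Q_2$ (4.2); decidable for one-atom $Q_1$ (5.2) |
| atom-trail | open | as for atom-injective |

*Figure 1. Complexity of containment on inputs of size $n$. Numbers in parentheses refer to statements below.*

Several ideas come from earlier work. Summarizing words by partial runs, and forcing nodes to coincide by forbidding simple paths, are from [6]. The selectors in our lower bound adapt the instance selection of van Bevern, Mnich, Niedermeier and Weller for interval scheduling [3, Theorem 5]. Claim 4.7 uses a standard encoding of computations, similar to one of Barceló, Figueira and Libkin for the suffix relation [1].

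**Organization.** Section 2 defines the semantics and Section 3 the containment problem. Section 4 proves the two main theorems, Section 5 treats subclasses, and Section 6 lists open questions.

## 2 Preliminaries

**Graph databases and paths.** A *graph database* is a finite directed multigraph whose edges carry letters of a finite alphabet. A *path* is a sequence of consecutive edges. It is *simple* if no node repeats, and a *trail* if no edge repeats. We identify the positions $0,\dots,|w|$ of a word $w$ with the nodes of a simple path labeled $w$. We write $w(h,k]$ for the factor between positions $h$ and $k$.

**Conjunctive regular path queries.** A CRPQ has a nonempty set of variables, a tuple of *free* variables, and a conjunction of atoms $x\xrightarrow{L}y$. We call $x$ the *source* of the atom and $y$ its *target*. A query without free variables is *Boolean*. The *components* of a query are the connected components of the undirected graph formed by its variables and atoms. Our upper bounds allow languages to be given by NFAs, and our lower bounds use regular expressions.

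**The four semantics.** To form an *expansion* of $Q$, choose a word from the language of each atom. Replace the atom by a fresh path with that label, or identify its two ends if the word is $\epsilon$. A *match* of $Q$ in $G$ at a tuple $\bar v$ is a label-preserving homomorphism from an expansion to $G$ that sends the free variables to $\bar v$. Depending on the semantics, it must be injective on:

- all nodes (*query-injective*);
- all edges (*query-trail*);
- the nodes of each atom's path (*atom-injective*);
- the edges of each atom's path (*atom-trail*).

The tuple $\bar v$ is an *answer* if such a match exists. For the two node semantics this agrees with [6, Section 2.2].

## 3 The containment problem

Fix one of the semantics. We write $Q_1\subseteq Q_2$ if every answer to $Q_1$ is an answer to $Q_2$, on every database.

> **Problem:** Containment.
> **Given:** CRPQs $Q_1$ and $Q_2$.
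> **Question:** Is $Q_1\subseteq Q_2$?

**Characterizing containment.** An expansion of $Q_1$ is itself a database, with a distinguished tuple given by the free variables. It is a *counter-example* if this tuple is not an answer to $Q_2$. The node case of the following fact is in [6, Section 4.1].

**Proposition 3.1.** *Under query-injective or query-trail semantics, $Q_1\subseteq Q_2$ if and only if there is no counter-example.*

*Proof.* The identity is a match of $Q_1$ in each of its expansions, so a counter-example refutes containment. Conversely, a match $E\to G$ of $Q_1$ composes with a match of $Q_2$ in $E$ to give a match of $Q_2$ in $G$. ∎

**Remark 3.2.** In [6], unlike [2], parallel edges with equal labels are not allowed. Our results hold in that model too. Such edges are invisible to the node semantics, and the databases built in our reductions have none. Under query-trail semantics one discards the expansions of $Q_1$ that contain them, since these have no match. They arise only from one-letter words, which our algorithms store explicitly and never alter.

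## 4 Containment for unrestricted CRPQs

**Theorem 4.1.** *Containment of CRPQs is coNEXP-complete under query-injective semantics and under query-trail semantics. Hardness holds for Boolean queries over two letters, where $Q_1$ has one atom and no two atoms of $Q_2$ share a variable.*

### Proof of the lower bound

We first pass to a problem on words. Let $L,L_0,\dots,L_r$ be regular expressions over letters $\gamma_1,\gamma_2,\dots$, none accepting $\epsilon$. Call a word *packed* if it contains pairwise non-overlapping factors, one from each of $L_0,\dots,L_r$, in any order.

**Claim 4.1.** *One can compute in polynomial time queries of the stated form such that, under either semantics, $Q_1\subseteq Q_2$ if and only if every word of $L$ is packed.*

*Proof.* Define substitutions $g(\gamma_i)=bba^ib$ and $g'(\gamma_i)=(\epsilon+b)ba^ib$, and put
$$Q_1=x\xrightarrow{g(L)}y,\qquad Q_2=\bigwedge_{i=0}^r x_i\xrightarrow{g'(L_i)}y_i .$$
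The expansions of $Q_1$ are the paths labeled $g(w)$ with $w\in L$. If $w$ is packed, take the images of the chosen factors and delete the first $b$ of each. This gives node-disjoint paths, hence a match of $Q_2$ under both semantics.

Conversely, consider an occurrence of a word of $g'(v)$ in $g(w)$. Its blocks of $a$'s are flanked by $b$'s, so they are consecutive maximal blocks of $g(w)$ and spell an occurrence of $v$ in $w$. Under both semantics the paths of a match of $Q_2$ are edge-disjoint, so they yield non-overlapping factors. Now apply Proposition 3.1. ∎

We reduce from the exponential tiling problem, which is NEXP-complete [9]. An instance consists of $n\ge1$ in unary, a finite set $T$ of tiles, relations $H,V\subseteq T^2$, and a tile $\tau_0$. It asks for a map $f:\{0,\dots,2^n-1\}^2\to T$ with $f(0,0)=\tau_0$ such that horizontally consecutive tiles are in $H$ and vertically consecutive tiles are in $V$.

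The words of $L$ will list two tilings, one by rows and one by columns. A word will be packed exactly when it has a local error or the two tilings differ.

*Records.* Let $m=2n$ and $d=|T|$. A *record* of side $s\in\{0,1\}$, with address $\alpha\in\{0,1\}^m$ and tile $\tau$, is the word
$$[s,1,\alpha_1]\cdots[s,m,\alpha_m]\,[s,\tau]^d ,$$
where each bracket is one letter. Let $R_s$ be the set of records of side $s$. Addresses are read as binary numbers, most significant bit first. The cell $(x,y)$ has address $yx$ on side 0 and $xy$ on side 1. Thus bit $j$ of its address on side 0 is bit $\bar\jmath$ of its address on side 1, where $\bar\jmath=j\pm n\in\{1,\dots,m\}$.

Let $W_s\subseteq R_s^+$ consist of the sequences whose first record has address $0^m$ and tile $\tau_0$, and whose last record has address $1^m$. An *error* is a pair of consecutive records $(\alpha,\tau)(\alpha',\tau')$ of the same side such that

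- $\alpha'\ne\alpha+1$ as integers, or
- the last $n$ bits of $\alpha$ are not all 1, and $(\tau,\tau')$ is outside $H$ (on side 0) or outside $V$ (on side 1).

The set $\mathit{Err}$ of errors has a regular expression of polynomial size. Indeed, a wrong increment is witnessed by $\alpha=1^m$, or by the position of the last 0 of $\alpha$ together with one wrong bit of $\alpha'$.

*Tests.* Let $C_1,\dots,C_r$ enumerate the following $r=4m+d$ languages.

- **Selectors** $S_{s,k}$, for $s\in\{0,1\}$ and $0\le k<m$. We set $S_{s,0}=R_s$. For $k\ge1$ we set $S_{s,k}=R_{s,k}^0\,R_s^*\,R_{s,k}^1$, where $R_{s,k}^\beta$ is the set of records of side $s$ whose last $k$ address bits all equal $\beta$.
- **Bit tests** $B_{j,\beta}=\{[0,j,\beta],\,[1,\bar\jmath,1-\beta]\}$, for $1\le j\le m$ and $\beta\in\{0,1\}$.
- **Tile tests** $D_\tau=\{[s,\tau'] : s\in\{0,1\},\ \tau'\ne\tau\}$, for $\tau\in T$.

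With fresh letters $z_1,\dots,z_r$, put
$$L=z_1\cdots z_r\,W_0W_1,\qquad L_0=z_1\cdots z_r+\mathit{Err},\qquad L_i=z_i+C_i\quad(1\le i\le r).$$

A word of $L$ containing an error is packed: use the error for $L_0$ and $z_i$ for $L_i$. In an error-free word, each side lists every address once, in order. Side $s$ then defines a map $f_s$ from cells to tiles with $f_s(0,0)=\tau_0$. Moreover $f_0$ respects $H$ and $f_1$ respects $V$. Every such pair of maps arises from an error-free word.

**Claim 4.2.** *An error-free word of $L$ is packed if and only if $f_0\ne f_1$.*

*Proof.* Suppose the word is packed. Then $L_0$ uses $z_1\cdots z_r$, so every other $L_i$ uses a factor in $C_i$.

A factor in $S_{s,k}$ consists of whole records. It runs from an address congruent to $0$ to one congruent to $-1$ modulo $2^k$, so it contains at least $2^k$ records. The selectors of one side therefore cover at least $2^m-1$ of its $2^m$ records, and leave at most one free.

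A record contains only one letter of $B_{j,0}\cup B_{j,1}$, so each side has a free record. Let their addresses be $\alpha$ and $\alpha'$. They can serve only $B_{j,\alpha_j}$ and $B_{j,1-\alpha'_{\bar\jmath}}$ among these two tests, which forces $\alpha_j=\alpha'_{\bar\jmath}$ for all $j$. So the free records describe the same cell. If both had tile $\tau$, no letter would be available for $D_\tau$. Hence $f_0\ne f_1$.

Conversely, suppose the maps differ at a cell, and let $\alpha$ be its address on side $s$. For $S_{s,k}$, use the $2^k$ records whose addresses agree with $\alpha$ on the first $m-k-1$ bits and differ at the next bit. These blocks are disjoint and avoid $\alpha$. The two records of the cell serve all bit tests. They also serve all tile tests, since their tiles differ and each is written $d$ times. ∎

Thus $L$ has a word that is not packed exactly when a tiling exists. By Claim 4.1, containment is coNEXP-hard. ∎

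### Proof of the upper bound

We show that a smallest counter-example has at most exponential size. Along a word, we record which sets of variables of $Q_2$ can be placed in the part read so far. There are doubly exponentially many families of sets, but an exchange argument shows that only exponentially many occur along any one word.

Fix one of the two semantics, and let $N$ be the number of variables of $Q_2$. Under query-trail semantics, first delete from $Q_2$ each component that has no free variable and all of whose languages contain $\epsilon$. Such a component can be matched in any nonempty database without using an edge, so the counter-examples do not change. We take NFAs without $\epsilon$-transitions and equip every match with an accepting run for each atom.

*Fragments.* A *port* is either $\bot$ or a pair $(A,q)$, where $A$ is an atom of $Q_2$ and $q$ is a state of its NFA. The port $(A,q)$ *names* $A$. Let $s,t$ be ports and let $X$ be a set of non-free variables of $Q_2$. The triple $(s,X,t)$ is *balanced* if every atom $A$, with source $x$ and target $y$, satisfies
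$$[x\in X]+[s\text{ names }A]=[y\in X]+[t\text{ names }A],$$
where brackets denote truth values.

Write $A[p,q]$ for the set of nonempty words that lead from $p$ to $q$ in the NFA of $A$. We use *init* and *fin* for any initial or final state. The *fragment* $F(s,X,t)$ of a balanced triple is the query with variables $X\cup\{\mathsf{in},\mathsf{out}\}$ and the following atoms:

1. each atom of $Q_2$ that is named by neither port and has both ends in $X$;
2. $\mathsf{in}\xrightarrow{A[p,\mathit{fin}]}y$, if $s=(A,p)$ and the target $y$ of $A$ is in $X$;
3. $x\xrightarrow{A[\mathit{init},q]}\mathsf{out}$, if $t=(A,q)$ and the source $x$ of $A$ is in $X$;
4. $\mathsf{in}\xrightarrow{A[p,q]}\mathsf{out}$, if $s=(A,p)$, $t=(A,q)$, and $A$ has no end in $X$.

A nonempty word $u$ *realizes* the balanced triple if its fragment has a match in the simple path labeled $u$ that sends $\mathsf{in}$ and $\mathsf{out}$ to the first and last node, and $X$ to internal nodes.

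A *corridor* in a database with a distinguished tuple is a nonempty simple path whose nodes lie outside the tuple and have in-degree and out-degree one. A node is *vacant* in a match if no variable is sent to it. The paths of the atoms visit a vacant corridor node at most once in total. For query-trail semantics this holds because each visit uses the node's only incoming edge. The *port of the node* is $(A,q)$ if atom $A$ visits it in state $q$, and $\bot$ if no atom visits it.

**Claim 4.3.**

(a) *Suppose a match of $Q_2$ leaves both ends of a corridor vacant, with ports $s$ and $t$, and sends exactly the variables $X$ into it. Then $(s,X,t)$ is balanced and the corridor's label realizes it. If the corridor is replaced by a path whose label also realizes it, then $Q_2$ has a match that induces the same triple and is unchanged outside the corridor.*

(b) *Let $u_1,u_2$ be nonempty. Then $u_1u_2$ realizes $(s,X,t)$ with position $|u_1|$ vacant if and only if, for some port $r$ and some partition $X=X_1\sqcup X_2$, the word $u_1$ realizes $(s,X_1,r)$ and $u_2$ realizes $(r,X_2,t)$.*

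*Proof.* (a) An atom's path can enter the corridor only at its first node and leave only at its last, each at most once. Each piece of the path inside the corridor begins at the atom's source or at the first node, and ends at the atom's target or at the last node. Counting beginnings and ends gives the balance equation. If there are two pieces, one runs from the source to the last node and the other from the first node to the target. So the pieces are exactly those listed in 1–4.

Now replace them by the pieces of another match of the fragment. The states at the two ends agree, so the runs concatenate to accepting runs. The new inside and the old outside share no edge, and they share only the two vacant end nodes. Hence the required injectivity is preserved.

(b) For the forward direction, take for $r$ the port at position $|u_1|$ and apply the description in (a) to each half. For the converse, place the two matches side by side. If $r$ names an atom, concatenate its two pieces that meet at the junction. The two balance equations add up to the one for $(s,X,t)$, and the resulting pieces are the atoms of $F(s,X,t)$. ∎

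For a word $w$ and positions $h<i$, define
$$\mathcal R_i^{h,s,t}=\{X : w(h,i]\text{ realizes }(s,X,t)\}.$$

**Claim 4.4.** *For fixed $w,h,s,t$, the family $\mathcal R_i=\mathcal R_i^{h,s,t}$ takes at most $(2^N+1)^2$ values as $i$ varies.*

*Proof.* Split the balanced sets $X$ into two classes, according to whether they contain the source of the atom named by $t$. If $t=\bot$, use one class. Within a class, the component $C$ of $\mathsf{out}$ in $F(s,X,t)$ does not depend on $X$:

- If $t=\bot$, it is the isolated variable $\mathsf{out}$.
- If the source is not in $X$, balance makes it the single atom of type 4.
- Otherwise, let $Z$ be the component of that source in $Q_2$ after deleting the named atoms. Balance puts all variables of $Z$ in $X$. Then $C$ consists of $Z$, the atom of type 3, and the atom of type 2 if $s$ names an atom with target in $Z$.

Take $X\in\mathcal R_i$ and $X'\in\mathcal R_{i'}$ in the same class, with witnessing matches. Since $C$ is connected, its two images are intervals $[p,i]$ and $[p',i']$, and it uses every edge of these intervals. Suppose $p\le p'$. We show that $X\in\mathcal R_{i'}$.

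In the first match, the other components of $F(s,X,t)$ lie within $[h,p]$. Under query-injective semantics this is immediate, and they also avoid $p$. Under query-trail semantics, each of them either contains $\mathsf{in}$, which is at $h$, or is a whole component of $Q_2$ without free variables. In the latter case it uses an edge, by the preprocessing. Its image is an interval with no edge in $[p,i]$, so in both cases it lies within $[h,p]$.

Keep these components in place, and match $C$ as in the second match. Since $p\le p'$, the required injectivity holds. The kept variables also lie strictly before $i'$. This is clear if $p<i'$. Otherwise $p=p'=i'$, so $C$ is just $\mathsf{out}$ and $i=p=i'$. Hence $X\in\mathcal R_{i'}$.

By symmetry, we cannot have both $X\notin\mathcal R_{i'}$ and $X'\notin\mathcal R_i$. So the restrictions of the families $\mathcal R_i$ to one class form a chain under inclusion. Such a chain has at most $2^N+1$ members. ∎

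For $2N+2\le i<|w|$, the *signature* of $w$ at $i$ consists of the word $w(i-N,i]$ and the families $\mathcal R_{i-e}^{h,s,t}$, for all $0\le e\le N$, all $1\le h\le N+1$, and all ports $s,t$. This is a polynomial number of families. By Claim 4.4, any one word has at most exponentially many different signatures.

**Claim 4.5.** *If there is a counter-example, there is one of at most exponential size.*

*Proof.* Let $w$ be the word chosen for an atom in a smallest counter-example $E$, and fix an accepting run on $w$. Suppose positions $i<j$ have the same signature and the same state in this run. Deleting $w(i,j]$ gives a smaller expansion $E'$ of $Q_1$, in which $Q_2$ must have a match at the distinguished tuple.

On the shortened path, some position $h\in[1,N+1]$ is vacant, and so is some position $i-e$ with $0\le e\le N$. They bound a corridor labeled $w(h,i-e]$, whose triple satisfies
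$$X\in\mathcal R_{i-e}^{h,s,t}=\mathcal R_{j-e}^{h,s,t}.$$
By Claim 4.3(a), $Q_2$ still has a match after this corridor is replaced by $w(h,j-e]$. Since $w(i-e,i]=w(j-e,j]$, the replacement restores $E$, a contradiction.

So the pairs of signature and state are all different, and $|w|$ is at most exponential. ∎

**Claim 4.6.** *One can test whether an expansion of $Q_1$ is a counter-example by reading each of its words once, from left to right. The test stores polynomially many signatures and polynomially many further bits. It takes time exponential in $|Q_1|+|Q_2|$ per letter and for a final check.*

*Proof.* Whether a word of polynomial length realizes a triple can be decided in polynomial space by exhaustive search. This gives the signature at $2N+2$. To pass from $i$ to $i+1$, note that any match of a fragment on $w(h,i+1]$ leaves some $k\in[i-N,i]$ vacant. By Claim 4.3(b), we can compute $\mathcal R_{i+1}^{h,s,t}$ from the stored families and the short words $w(k,i+1]$.

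Words of length at most $2N+2$ are stored entirely. For each longer word $w$, we keep its first $N+1$ letters, its last letter, and its signature at $|w|-1$.

Every realizable triple is realized by a word of polynomial length. Indeed, if two nodes in a stretch of vacant internal nodes have the same port, the part between them can be deleted.

For the final check, search for the following objects, all of polynomial size:

- for each long word $w$, positions $h\in[1,N+1]$ and $k\in[|w|-N-1,|w|-1]$, and a nonempty word to put in place of $w(h,k]$;
- a match of $Q_2$ in the resulting database, at the distinguished tuple, that leaves the ends of the new corridors vacant and induces on each a triple with $X\in\mathcal R_k^{h,s,t}$.

Any match in the original expansion leaves suitable positions $h,k$ vacant. Applying Claim 4.3(a) to one corridor at a time, in either direction, shows that the search succeeds exactly when the expansion is not a counter-example. ∎

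To establish non-containment, guess an expansion of exponential size and run this test. By Proposition 3.1 and Claim 4.5, this is a NEXP algorithm. This completes the proof of Theorem 4.1. ∎

We now turn to the semantics that restrict each atom separately.

**Theorem 4.2.** *For each of the atom-injective and atom-trail semantics there is a fixed finite language $M$, over a fixed alphabet, for which the following problem is $\Pi^0_1$-complete. Given regular expressions $L$ and $L'$ over that alphabet, decide the containment of Boolean queries*
$$\big(x\xrightarrow{L}y\ \wedge\ y\xrightarrow{L'}x\big)\ \subseteq\ \big(z\xrightarrow{M}z'\big).$$
*Sixteen letters suffice for atom-injective semantics, and ten for atom-trail semantics.*

### Proof of Theorem 4.2

Non-containment is recursively enumerable, by trying all databases. For hardness we reduce from halting on the empty tape. The forbidden words $M$ will glue the two paths of the left-hand query in two ways: at even positions starting from $x$, and at odd positions starting from $y$.

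Let $\sigma,\sigma'$ be bit strings of lengths $\ell\equiv1$ and $\ell'\equiv3 \pmod 4$. A pair $(i,j)\in[0,\ell]\times[0,\ell']$ is *linked* if
$$i=j\text{ is even},\qquad\text{or}\qquad \ell-i=\ell'-j\text{ is even}.$$
Pairs of the first kind are even and have $j-i=0$. Pairs of the second kind are odd and have $j-i=\ell'-\ell\ne0$. The linked pairs therefore form a partial matching. It covers every index on the shorter side, and all its pairs satisfy $i+j\equiv0\pmod4$. We say that $\sigma$ and $\sigma'$ *agree* if $\sigma_i=\sigma'_j$ for all linked pairs other than $(0,0)$.

**Claim 4.7.** *From a Turing machine one can compute regular languages $K,K'\subseteq\{0,1\}^*$, with word lengths congruent to 1 and 3 modulo 4 respectively, such that the machine halts on the empty tape if and only if some $\sigma\in K$ agrees with some $\sigma'\in K'$.*

*Proof.* Assume that the tape is one-way infinite, that the initial state $\iota$ is never re-entered, and that a halting computation has an odd number of steps. Write a configuration as the tape contents, with any number of trailing blanks, the state before the scanned cell, and a final marker $\#$. Initial configurations start with $\iota$.

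Let $U$ be the set of sequences of configurations that begin with an initial one and end with a halting one. With a new symbol $\square$, let $U'$ consist of the pairs
$$u'=c_0c_1\cdots c_k\,\square^{|d_{k+1}|},\qquad v'=\square^{|c_0|}\,d_1\cdots d_kd_{k+1}\qquad(k\ge1)$$
where the $c_i$ and $d_i$ are configurations such that:

- $|d_i|=|c_i|$ and $d_i$ yields $c_i$ in one step, for $1\le i\le k$;
- $d_1$ is initial, and no other $d_i$ contains $\iota$.

Read as a language over pairs of symbols, $U'$ is regular, because a step changes a configuration only near the state.

Encode symbols by bit blocks of one common odd length. For bit strings $u,v$ of length $n$, let $\langle u,v\rangle=v_1u_1\cdots v_nu_n0$. Put
$$K=\{\langle u,u\rangle : u\in U,\ |u|\text{ even}\},\qquad K'=\{\langle u',v'\rangle : (u',v')\in U',\ |u'|\text{ odd}\}.$$
Two such words agree exactly when one of $u,u'$ is a prefix of the other and one of $u,v'$ is a suffix of the other. Both comparisons respect block boundaries.

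Suppose they agree. Since $u$ has no $\square$, it is a proper prefix of $u'$, and hence a suffix of $v'$. It starts with $\iota$, so $u=d_1\cdots d_{k+1}$. Counting markers gives $u=c_0\cdots c_k$. Thus $d_i=c_{i-1}$ for all $i$, and $u$ is a halting computation.

Conversely, write a halting computation as a word $u$ whose configurations have a common odd length $e$. There is an even number of them, so $|u|$ is even. Take $u'=u\square^e$ and $v'=\square^eu$. ∎

It remains to construct $L,L',M$ so that containment fails exactly when an agreeing pair exists. Below, subscripts of letters are taken modulo 4 and superscripts are bits. An omitted superscript stands for either bit.

*Atom-injective semantics.* Use the sixteen letters $a_k^\beta$ and $b_k^\beta$, and the regular languages
$$L=\{a_1^{\sigma_1}\cdots a_\ell^{\sigma_\ell}:\sigma\in K\},\qquad L'=\{b_{-\ell'}^{\sigma'_{\ell'}}\cdots b_{-1}^{\sigma'_1}:\sigma'\in K'\}.$$
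A match of the left-hand query consists of simple paths $p_0\to\dots\to p_\ell$ and $q_{\ell'}\to\dots\to q_0$, with $p_0=q_0$ and $p_\ell=q_{\ell'}$. The edge entering $p_i$ has label $a_i^{\sigma_i}$, and the edge leaving $q_j$ has label $b_{-j}^{\sigma'_j}$. Let $M$ consist of:

- (M1) $a_k^\beta\, b_{k'}^{\beta'}$ with $(k,\beta)\ne(k',\beta')$;
- (M2) $b_k\,a_{k'}$ with $k'\ne k+2$;
- (M3) $b_{k-2}\,b_{k-1}\,a_{k+1}\,a_{k+2}$ with $k$ even;
- (M4) $a_{k-1}\,a_k\,b_k\,b_{k+1}$ with $k$ odd.

Given an agreeing pair, take the two paths and identify $p_i$ with $q_j$ for each linked pair. Both paths remain simple. A path with label in $M$ must switch between them at a linked pair $(i,j)$. Types M1 and M2 cannot occur, because $i+j\equiv0$ and the bits agree. A path of type M3 has $i=j$ even and runs from $q_{i+2}$ to $p_{i+2}$. A path of type M4 has $i$ odd and runs from $p_{i-2}$ to $q_{j-2}$. In both cases its ends are linked, so it is not simple. Hence containment fails.

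Conversely, suppose a database has a match of the left-hand query and no simple path with label in $M$. Consecutive nodes of either path are distinct, so M1 and M2 give:

> (∗) Suppose $p_i=q_j$ and $i+j\not\equiv0\pmod 4$. If $i,j\ge1$, then $p_{i-1}=q_{j-1}$. If $i<\ell$ and $j<\ell'$, then $p_{i+1}=q_{j+1}$.

We show that $p_i=q_j$ for every linked pair.

For even pairs, use induction upward from $(0,0)$. Suppose $p_i=q_i$ and $(i+2,i+2)$ is linked. The path from $q_{i+2}$ through $q_i=p_i$ to $p_{i+2}$ has type M3, so it is not simple. Thus $p_{i+r}=q_{i+s}$ for some $r,s\in\{1,2\}$. If $r\ne s$, then (∗) gives $p_i=q_{i+1}$ or $p_{i+1}=q_i$, contradicting simplicity. If $r=s=1$, the indices sum to 2 modulo 4, and (∗) gives $p_{i+2}=q_{i+2}$. The remaining case $r=s=2$ is this same equality.

For odd pairs, use induction downward from $(\ell,\ell')$. Suppose $p_i=q_j$ and $(i-2,j-2)$ is linked. Type M4 gives $p_{i-r}=q_{j-s}$ with $r,s\in\{1,2\}$. If $r\ne s$, then (∗) gives $p_i=q_{j-1}$ or $p_{i-1}=q_j$, which is impossible. If $r=s$, then $p_{i-2}=q_{j-2}$, directly or by (∗).

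Finally, suppose $\sigma_i\ne\sigma'_j$ for a linked pair $(i,j)\ne(0,0)$. Then M1 gives $p_{i-1}=q_{j-1}$. Every index on the shorter side is linked and both paths are simple, so $(i-1,j-1)$ must itself be linked. But linked pairs of opposite parity have different values of $j-i$. This contradiction shows that $\sigma$ and $\sigma'$ agree.

*Atom-trail semantics.* Use the ten letters $a$, $b$ and $c_k^\beta$, and put
$$L=\{a\,c_1^{\sigma_1}\,a\cdots a\,c_\ell^{\sigma_\ell}\,a:\sigma\in K\},\qquad L'=\{b\,c_{-\ell'}^{\sigma'_{\ell'}}\,b\cdots b\,c_{-1}^{\sigma'_1}\,b:\sigma'\in K'\}.$$
In a match, let $e_i$ be the edge of the first trail that carries $\sigma_i$, and $e'_j$ the edge of the second that carries $\sigma'_j$. Now let $M$ consist of:

- (T1) $c_2\,b\,c_3\,b\,a\,c_1\,a\,c_2$;
- (T2) $c_{k-2}\,b\,c_{k-1}\,b\,c_k\,a\,c_{k+1}\,a\,c_{k+2}$ with $k$ even;
- (T3) $c_1\,a\,b\,c_1$;
- (T4) $c_{k-2}\,a\,c_{k-1}\,a\,c_k\,b\,c_{k+1}\,b\,c_{k+2}$ with $k$ odd.

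Whenever the indicated edges exist, following one trail and then the other gives these paths:

| Type | First edge | Switches at | Last edge |
|---|---|---|---|
| T1 | $e'_2$ | $x$ | $e_2$ |
| T2 | $e'_{i+2}$ | a shared edge $e_i=e'_i$, with $i$ even | $e_{i+2}$ |
| T3 | $e_\ell$ | $y$ | $e'_{\ell'}$ |
| T4 | $e_{i-2}$ | a shared edge $e_i=e'_j$, with $(i,j)$ odd and linked | $e'_{j-2}$ |

Suppose a database has a match of the left-hand query and no trail with label in $M$. Then each path in the table repeats an edge. Its $a$-edges are distinct edges of the first trail, and its $b$-edges are distinct edges of the second. Among its $c$-edges, only the first and last have equal subscripts. So these two edges coincide. By induction from T1 and T3, we get $e_i=e'_j$ for every linked pair other than $(0,0)$. Equal edges have equal labels, so $\sigma$ and $\sigma'$ agree.

Conversely, given an agreeing pair, take two simple paths with these labels that share only their ends $x$ and $y$. For each linked pair other than $(0,0)$, identify $e_i$ with $e'_j$, tail with tail and head with head. Their labels are equal, and both paths remain simple.

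In this database, each node has at most one incoming and one outgoing edge of each kind $a$, $b$, $c$. The factor $ba$ occurs only at $x$, the factor $ab$ only at $y$, and the factors $bc_ka$ and $ac_kb$ only around shared edges. Every path with label in $M$ is therefore one of those in the table. Its first and last edges have been identified, so it is not a trail. Hence containment fails. ∎

## 5 Containment for CRPQ subclasses

The first reduction uses many components on the right, and the second uses two atoms on the left. We now restrict each of these parameters.

**Theorem 5.1.** *Under query-injective or query-trail semantics, containment can be decided in space $2^{O(c)}n^{O(1)}$, where $n$ is the input size and $c$ is the number of components of $Q_2$. It is PSPACE-complete on instances with $c=O(\log n)$, and already for connected $Q_2$.*

*Proof.* For fixed ports, a balanced set $X$ is a union of components of $Q_2$ with at most two atoms deleted. There are at most $2^{c+2}$ such sets, so a signature takes $2^cn^{O(1)}$ bits. Guess an expansion of $Q_1$ letter by letter, run the test of Claim 4.6, and apply Savitch's theorem.

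For hardness, take $Q_i(x,y)=x\xrightarrow{L_i}y$ for $i=1,2$. By Proposition 3.1, containment is equivalent to $L_1\subseteq L_2$, and inclusion of regular expressions is PSPACE-hard. ∎

**Proposition 5.2.** *Under atom-injective or atom-trail semantics, containment is decidable when $Q_1$ consists of one atom, with no further variables, and $Q_2$ is any CRPQ.*

*Proof.* A match of such a $Q_1$ is injective on all nodes, respectively all edges, of its expansion. Composing with it preserves matches of $Q_2$. So containment again holds exactly when there is no counter-example.

The expansion for $\epsilon$, if any, is checked directly. Every other expansion is a directed path or cycle labeled by a word $w$. In it, a trail is determined by its ends and by whether it is empty. Hence the existence of a match of $Q_2$ is expressible in monadic second-order logic over $w$: choose the atoms that use $\epsilon$, the positions of the variables, and the runs. The words $w$ with a match thus form an effectively regular language [4]. It remains to test whether this language includes that of $Q_1$. ∎

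## 6 Discussion and Outlook

For unrestricted CRPQs, forbidding repeated edges gives the same complexity as forbidding repeated nodes, as Figueira and Romero expected. At the level of atoms both problems are undecidable. At the level of the query both are coNEXP-complete.

Several questions remain. Our coNEXP lower bound uses infinite languages on the right. It therefore does not contradict the PSPACE bound listed in [6] for finite right-hand languages, but that bound needs a separate argument when $Q_2$ has many components. We also do not know whether Theorem 4.2 holds over two letters, or whether the upper bound of Theorem 4.1 extends to two-way navigation.
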